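# A short convergence proof for approximate gradient sampling on finite minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Hare and Nutini for their approximate gradient sampling algorithm, which minimizes a maximum of finitely many $\mathcal C^1$ functions. The hypotheses are theirs: gradient errors are at most proportional to the sampling radius, accepted step lengths are bounded away from zero, and (implicitly in their proof) the line search succeeds whenever all small steps are acceptable. Then either the objective values tend to $-\infty$, or the directions and radii tend to zero and every cluster point is Clarke stationary. We show that only finitely many line searches fail, and bound each later iteration by the increments of two monotone sequences. The same proof covers the robust algorithm when the robust direction is used throughout. When the regular direction is kept in the radius test, the published robust theorem holds under one reading of the sufficient decrease condition, and fails under the other for certain deterministic sample sets.

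**Keywords** Derivative-free optimization · Minimax problems · Gradient sampling · Convergence analysis

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max\{f_i(x): i=1,\dots,N\},\tag{1}$$

in which the functions $f_i$ are continuously differentiable but their gradients can only be estimated from function values.

In 2005, Burke, Lewis and Overton analyzed the gradient sampling algorithm for nonsmooth minimization [2], and in 2010 Kiwiel gave a derivative-free version of it [8]. In 2013, Hare and Nutini adapted these ideas to problem (1) in their approximate gradient sampling (AGS) algorithm and its robust variant (RAGS) [6]; see also [9]. A smooth counterpart, model-based descent, is treated in [1, Chap. 10].

The main result of [6] is Theorem 2.8. It assumes that the gradient errors are at most proportional to the sampling radius and that the step lengths are bounded away from zero. It concludes that either the objective values tend to $-\infty$, or the search directions and radii tend to zero and all cluster points are stationary. We reprove this theorem in full, with the line search convention used in its original proof (Sect. 2.1).

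That proof is the only earlier one we know. It uses five preliminary results to show that the algorithm eventually leaves any nonstationary point. It then treats finitely and infinitely many successful line searches separately, and splits the finite case once more.

Our proof starts from the fact that the accuracy parameter cannot tend to zero, because only finitely many line searches fail in the entire run. Each later iteration either shrinks the radius by a fixed factor or decreases $f$ sufficiently, and in both cases the amount of decrease bounds the direction and the radius together. We therefore need no analysis of escape from nonstationary points, no count of successful searches, and no appeal to outer semicontinuity. The argument also shows directly that the whole sequence of directions tends to zero. When there are infinitely many successes, the proof in [6] checks this only along subsequences of successful iterations.

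The ingredients have precedents. Relative error conditions on gradients are classical; see Carter [3]. The closest argument is that of Khanh, Mordukhovich and Tran [7, Prop. 4.2 and Theorem 4.3]. They analyze a different derivative-free method, for smooth functions with Lipschitz gradient, by first showing that its accuracy parameter is eventually constant. Charging each iteration to a decrease in either the objective or the radius is the idea behind the potential functions of trust-region analysis, as in [4]. Our descent estimate (6) and limit estimate (7) are versions of computations in [6, Lemma 2.2 and Theorem 3.5], and are proved afresh here. Our contribution is the way these pieces are combined.

Section 2 states the AGS algorithm and contains the complete proof. Section 3, which is not needed for that proof, treats the RAGS algorithm. Section 4 concludes.

## 2 Approximate gradient sampling algorithm

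Throughout, $f$ is given by (1) with each $f_i\in\mathcal C^1$, and $|\cdot|$ is the Euclidean norm. The **active sets** of a point $x$ and of a finite set $Y$ are

$$A(x)=\{i: f_i(x)=f(x)\},\qquad A(Y)=\bigcup_{y\in Y}A(y).$$

The only result we quote is the formula for the Clarke subdifferential of such a function [5, Prop. 2.3.12]:

$$\partial f(x)=\operatorname{conv}\{\nabla f_i(x): i\in A(x)\}.$$

We write $\operatorname{Proj}(0|G)$ for the point of least norm in a nonempty compact convex set $G$. If $d=-\operatorname{Proj}(0|G)$, then

$$\langle g,d\rangle\le-|d|^2\quad\text{for all } g\in G,\tag{2}$$

because $s\mapsto|-d+s(g+d)|^2$ is minimized over $[0,1]$ at $s=0$, and so has nonnegative derivative there.

### 2.1 Algorithm—AGS

We state the method with a choice of index set $I^k$. The AGS algorithm of [6] is the case $I^k=A(x^k)$, and the extra freedom is used only in Sect. 3. As in [6, Theorem 2.8], the stopping tolerance is zero, so the method never stops.

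**Conceptual Algorithm**

0. INITIALIZE: Choose $x^0\in\mathbb R^n$, an accuracy parameter $\mu^0>0$, a radius $\Delta^0>0$, and $\theta,\eta\in(0,1)$. Perform Steps 1–4 for $k=0,1,\dots$. The values $x^k$ and $\mu^k$ carry over unless a step changes them.

1. SAMPLE: Choose $Y^k=\{x^k,y^1,\dots,y^m\}$ within distance $\Delta^k$ of $x^k$, and an index set with $A(x^k)\subseteq I^k\subseteq A(Y^k)$. For $i\in I^k$, compute an estimate $g_i^k$ of $\nabla f_i(x^k)$.

2. TEST THE RADIUS: Put $d^k=-\operatorname{Proj}(0|\operatorname{conv}\{g_i^k:i\in I^k\})$ and test whether
$$\Delta^k\le\mu^k|d^k|.\tag{3}$$
If not, the iteration ends as a **reduction**, with $\Delta^{k+1}=\theta\mu^k|d^k|$ if $d^k\ne0$ and $\Delta^{k+1}=\theta\Delta^k$ otherwise.

3. LINE SEARCH: Seek $t>0$ such that
$$f(x^k+td^k)<f(x^k)-\eta t|d^k|^2.\tag{4}$$
On **success**, call the step $t^k$ and take any $x^{k+1}$ with $f(x^{k+1})\le f(x^k+t^kd^k)$. On **failure**, put $\mu^{k+1}=\mu^k/2$.

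4. UPDATE: Put $\Delta^{k+1}=\max_j|y^j-x^k|$.

The sequences $f(x^k)$, $\Delta^k$ and $\mu^k$ are nonincreasing, and every reduction has $\Delta^{k+1}\le\theta\Delta^k$.

We keep two conventions of [6] throughout. First, the sample points do not all equal $x^k$, so $\Delta^k>0$. Second, *the line search succeeds whenever its inequality holds for all sufficiently small $t>0$*. The latter is used in the proof of [6, Corollary 2.7], and it cannot simply be dropped (Remark 2.5).

### 2.2 Convergence

The hypothesis on the gradient estimates is that, for some $\bar K>0$,

$$|g_i^k-\nabla f_i(x^k)|\le\bar K\Delta^k\quad\text{for all }k\text{ and all } i\in I^k.\tag{5}$$

Estimates with this property are given in [6, Sect. 4]. We first dispose of the failures.

**Lemma 2.1** *Suppose (5) holds. A line search with $\bar K\Delta^k<(1-\eta)|d^k|$ succeeds. Consequently, only finitely many line searches fail.*

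*Proof* For such a search and $i\in A(x^k)$, (2) and (5) give

$$\langle\nabla f_i(x^k),d^k\rangle\le-|d^k|^2+\bar K\Delta^k|d^k|<-\eta|d^k|^2.\tag{6}$$

Hence, for all small $t>0$, every $i$ satisfies $f_i(x^k+td^k)<f(x^k)-\eta t|d^k|^2$: by (6) if $i$ is active, and by continuity if it is not. This is (4), so the search succeeds.

Every line search has $0<\Delta^k\le\mu^k|d^k|$, so it can fail only if $\bar K\mu^k\ge1-\eta$. As each failure halves $\mu^k$, there are finitely many failures. □

Next we record how to pass to the limit.

**Lemma 2.2** *Suppose (5) holds. If $x^k\to\bar x$, $\Delta^k\to0$ and $d^k\to0$ along a subsequence, then $0\in\partial f(\bar x)$.*

*Proof* An index inactive at $\bar x$ is inactive near $\bar x$, so $I^k\subseteq A(\bar x)$ for large $k$ in the subsequence. Now $-d^k$ is a convex combination of the $g_i^k$, $i\in I^k$, and the same combination of the $\nabla f_i(\bar x)$ lies in the closed set $\partial f(\bar x)$. Thus, along the subsequence,

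$$\operatorname{dist}(0|\partial f(\bar x))\le|d^k|+\bar K\Delta^k+\max_i|\nabla f_i(x^k)-\nabla f_i(\bar x)|\to0.\tag{7}$$

□

The convergence theorem follows. With $I^k=A(x^k)$, it is [6, Theorem 2.8].

**Theorem 2.3** *Let $f=\max\{f_i:i=1,\dots,N\}$ with each $f_i\in\mathcal C^1$, and let $\{x^k\}$ be generated as in Sect. 2.1. Suppose that (5) holds and that $t^k\ge\bar t>0$ at every success. Then either*

1. *$f(x^k)\downarrow-\infty$, or*
2. *$|d^k|\to0$, $\Delta^k\downarrow0$, and $0\in\partial f(\bar x)$ for every cluster point $\bar x$ of $\{x^k\}$.*

*Proof* Suppose $f(x^k)$ is bounded below. By Lemma 2.1, for all large $k$ the parameter $\mu^k$ equals a constant $\mu>0$, and iteration $k$ is a reduction or a success. These give, respectively,

$$\mu|d^k|<\Delta^k\le\frac{\Delta^k-\Delta^{k+1}}{1-\theta}
\qquad\text{or}\qquad
\Delta^k\le\mu|d^k|\le\mu\sqrt{\frac{f(x^k)-f(x^{k+1})}{\eta\bar t}}.\tag{8}$$

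Both right-hand sides tend to zero, since $\Delta^k$ and $f(x^k)$ are nonincreasing and bounded below. Hence $|d^k|\to0$ and $\Delta^k\downarrow0$, and Lemma 2.2 applies at every cluster point. □

*Remark 2.4* Both right-hand sides in (8) are square summable. In the second alternative we therefore have the stronger conclusion $\sum_k\big(|d^k|^2+(\Delta^k)^2\big)<\infty$.

*Remark 2.5* The implementation in [6] abandons the line search below a fixed step $t^{\min}>0$. Such a search need not obey the convention of Sect. 2.1, and the theorem can fail for it. Take $f(x)=\max\{x,-x\}$, exact gradients and $x^0=t^{\min}/2$. No step $t\ge t^{\min}$ decreases $f$, so $x^k=x^0$ and $|d^k|=1$ for all $k$.

## 3 Robust approximate gradient sampling algorithm

### 3.1 Algorithm—RAGS

The RAGS algorithm computes a regular and a robust direction,

$$d^k=-\operatorname{Proj}\big(0|\operatorname{conv}\{g_i^k:i\in A(x^k)\}\big),\qquad
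d_Y^k=-\operatorname{Proj}\big(0|\operatorname{conv}\{g_i^k:i\in A(Y^k)\}\big),$$

and searches along $d_Y^k$. Note that $|d_Y^k|\le|d^k|$. Step 2 uses either the **regular test**, based on $d^k$ [6, Sect. 3.1], or the **robust test**, based on $d_Y^k$ [6, Sect. 3.3].

The line search inequality is not restated for RAGS in [6]. Substituting $d_Y^k$ throughout (4) gives the natural reading

$$f(x^k+td_Y^k)<f(x^k)-\eta t|d_Y^k|^2,\tag{9}$$

while substituting it only on the left gives

$$f(x^k+td_Y^k)<f(x^k)-\eta t|d^k|^2.\tag{10}$$

In this section, (5) is understood to hold for all $i\in A(Y^k)$.

### 3.2 Convergence with the robust test

The robust test performed best in the experiments of [6], where it is analyzed only at termination. Its convergence needs no further work.

**Corollary 3.1** *Run RAGS with the robust test and (9). Suppose that (5) holds and that $t^k\ge\bar t>0$ at every success. Then either $f(x^k)\downarrow-\infty$, or $|d_Y^k|\to0$, $\Delta^k\downarrow0$ and every cluster point of $\{x^k\}$ is Clarke stationary.*

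*Proof* Take $I^k=A(Y^k)$ in Theorem 2.3. □

### 3.3 Convergence with the regular test

For the regular test, [6, Theorem 3.5] asserts the alternatives of Theorem 2.3, with $d^k$ the regular direction. Under reading (9), this does not hold for all the sample sets that Step 1 allows.

**Example 3.2** Let $f_1(u,v)=u+v^2/4$ and $f_2(u,v)=-u+v^2/4$, so that $f(u,v)=|u|+v^2/4\ge0$. Take

$$x^0=(\tfrac14,\tfrac12),\quad\Delta^0=1,\quad\mu^0=1,\quad\eta=\tfrac12,\quad Y^k=\{x^k,\ x^k-e_1,\ x^k+e_2\},$$

where $e_1,e_2$ are the coordinate vectors. Use central differences, which are the centered simplex gradients for this sample. They are exact for quadratics, so (5) holds.

Suppose $x^k=(\frac14,v)$ with $v>0$, and $\Delta^k=\mu^k=1$. Then $A(x^k)=\{1\}$ and $A(Y^k)=\{1,2\}$, so

$$d^k=-(1,v/2),\qquad d_Y^k=-(0,v/2).$$

The regular test is passed. The step $t^k=1$ satisfies (9), since it decreases $f$ by $3v^2/16=\frac34|d_Y^k|^2$. We may thus take $x^{k+1}=(\frac14,v/2)$, and again $\Delta^{k+1}=\mu^{k+1}=1$.

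By induction, $t^k=\Delta^k=1$ and $|d^k|\ge1$ for all $k$. Moreover $x^k\to(\frac14,0)$, where $\partial f=\{(1,0)\}$. All three assertions of the second alternative fail.

Under (10) the published statement is true in full, and under (9) stationarity holds provided that the radius vanishes. To show this we reuse Lemma 2.2 and the first assertion of Lemma 2.1, whose proofs do not involve the test (3).

**Proposition 3.3** *Run RAGS with the regular test. Suppose that (5) holds, that $t^k\ge\bar t>0$ at every success, and that $f(x^k)$ is bounded below.*

1. *If the line search uses (10), then $|d^k|\to0$, $\Delta^k\downarrow0$ and every cluster point of $\{x^k\}$ is Clarke stationary.*
2. *If the line search uses (9) and $\Delta^k\to0$, then every cluster point of $\{x^k\}$ is Clarke stationary.*

*Proof* 1. Suppose there are infinitely many successes. Along them $d^k\to0$ by (10), so $\Delta^k\downarrow0$ by (3) and monotonicity. For any $k$, let $k'\ge k$ be the first success from $k$ on. Then $x^{k'}=x^k$, so (5) gives $|g_i^k-g_i^{k'}|\le2\bar K\Delta^k$ for $i\in A(x^k)$. Hence $|d^k|\le|d^{k'}|+2\bar K\Delta^k\to0$, and Lemma 2.2 applies with $I^k=A(x^k)$.

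Otherwise $x^k$ is eventually constant, and $d^k$ is bounded by (5). There are infinitely many reductions, or infinitely many failures, along which $\Delta^k\le\mu^k|d^k|\to0$. Either way $\Delta^k\downarrow0$, so $A(Y^k)=A(x^k)$ for large $k$. The tail of the run is then a run of AGS, and Theorem 2.3 applies.

2. We apply Lemma 2.2 with $I^k=A(Y^k)$. If there are finitely many line searches, then eventually $\mu^k$ is constant and $|d_Y^k|\le|d^k|<\Delta^k/\mu^k\to0$, as required.

Otherwise, since $x^k$ moves only at line searches, every cluster point is a limit of $x^k$ along line search iterations. At a failure, $(1-\eta)|d_Y^k|\le\bar K\Delta^k$ by Lemma 2.1. At a success, $\eta\bar t|d_Y^k|^2\le f(x^k)-f(x^{k+1})$. Thus $d_Y^k\to0$ along the line search iterations, as required. □

*Remark 3.4* The samples in Example 3.2 are deterministic, whereas the implementation in [6] samples at random. Suppose the tuples $\big((y^j-x^k)/\Delta^k\big)_{j=1}^m$ are independent and identically distributed over $k$, with entries in the open unit ball. Then $\Delta^{k+1}\le\rho_k\Delta^k$, where the factors

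$$\rho_k=\max\Big\{\theta,\ \max_j|y^j-x^k|/\Delta^k\Big\}<1$$

are independent and identically distributed. Hence $\Delta^k\to0$ almost surely, which is the extra hypothesis of Proposition 3.3(2).

## 4 Conclusion

The convergence theorem for the AGS algorithm follows, under its original hypotheses, from the finiteness of the number of line search failures and the two bounds in (8). The same proof applies to the RAGS algorithm when the robust direction is used in both the radius test and the line search. Example 3.2 shows what can go wrong when the two steps use different directions. As in [6], the lower bound on the accepted step lengths remains an assumption on the run.

## References

1. Audet, C., Hare, W.: Derivative-Free and Blackbox Optimization. Springer, Cham (2017)
2. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. **15**(3), 751–779 (2005)
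3. Carter, R.G.: On the global convergence of trust region algorithms using inexact gradient information. SIAM J. Numer. Anal. **28**(1), 251–265 (1991)
4. Chen, R., Menickelly, M., Scheinberg, K.: Stochastic optimization using a trust-region method and random models. Math. Program. **169**(2), 447–487 (2018)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis, 2nd edn. SIAM, Philadelphia (1990)
6. Hare, W., Nutini, J.: A derivative-free approximate gradient sampling algorithm for finite minimax problems. Comput. Optim. Appl. **56**, 1–38 (2013)
7. Khanh, P.D., Mordukhovich, B.S., Tran, D.B.: General derivative-free optimization methods under global and local Lipschitz continuity of gradients. arXiv:2311.16850 (2023)
8. Kiwiel, K.C.: A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization. SIAM J. Optim. **20**(4), 1983–1994 (2010)
9. Nutini, J.: A derivative-free approximate gradient sampling algorithm for finite minimax problems. M.Sc. thesis, University of British Columbia (2012)
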